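# On the Coverage Exponent of Multiple Concurrent Proposers on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babel, Milionis, and Xue study $n$ validators who both propose and attest, and who choose locations on the unit interval to compete for transactions. Suppose that users are uniformly distributed, the block time $\Delta>0$ is fixed, and intervalidator latency is a fixed fraction $\mu\in[0,1)$ of public latency. They show that at equilibrium each user's expected distance to the nearest validator is $O(n^{-1/2})$. We determine the exact order of this covering radius. At every pure or mixed equilibrium it is $\Theta(n^{-\theta})$, with constants depending on $\mu$ and $\Delta$, where $\theta\in(1/2,1)$ solves
$$-\pi\theta\cot(\pi\theta)=\frac{1-\mu}{1+\mu}.$$
Their exponent can therefore be improved for each $\mu$, but never beyond $0.646$, and $1/2$ is the best exponent valid for all $\mu<1$. For $\mu\in[7/8,1)$ and $\Delta\ge2$, we also construct pure equilibria in which an entire quorum sits at one point.

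## 1 Introduction

Protocols with multiple concurrent proposers are often expected to spread validators geographically, since a validator can win transactions by moving toward users. Babel, Milionis, and Xue [BMX26] identify an opposing force: a proposer must also reach a quorum of her peers. In their basic model, all validators co-locate at every pure equilibrium.

One remedy they analyze is a faster network between validators. For large $n$, it makes complete co-location unstable and yields a coverage guarantee. With uniform users and a fixed speed advantage, the covering radius is $O(\log n/n)$ when block time plays no role and $O(n^{-1/2})$ for a fixed positive block time. They give no lower bound, which leaves two questions.

**Question 1.** What is the true covering radius when the block time is positive?

**Question 2.** Does a faster network prevent a quorum from co-locating?

We answer the first up to constant factors and the second in the negative.

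**Theorem 1.1 (Informal).** *With uniform users, a fixed positive block time, and a fixed latency ratio $\mu<1$, every equilibrium has covering radius of order $n^{-\theta(\mu)}$. The exponent decreases from about $0.646$ to $1/2$ as $\mu$ increases from $0$ to $1$. If $\mu\ge7/8$ and the block time is at least $2$, some pure equilibrium places a quorum at a single point.*

### 1.1 Practical Takeaways

Within this model, network speed changes the exponent of coverage as well as the constant. The gain is limited. Even with instantaneous intervalidator connections, any fixed positive block time costs a polynomial factor over the $1/n$ achieved by even spacing. The loss is visible at the edge of the market.

A small covering radius also need not mean robustness to regional failures. In our example it tends to zero while more than two thirds of the validators share a location.

### 1.2 Related Work

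#### 1.2.1 Hotelling Spatial Competition

In the classical model, many competing firms spread out with their consumers [EL75, OP86]. Frongillo et al. [FHMT26] obtain convergence rates when there are finitely many optimal positions. Models in which a consumer is shared equally by all firms within a fixed range appear in [FFO16, SW16]. Here the range is random, is measured from the fastest validator, and depends on the quorum radii.

#### 1.2.2 Geographic Decentralization

The closest work is [BMX26, Theorem D.1], which to our knowledge gives the best previous coverage bound in this model. We use their market share identity, and our Lemma A.3 is a localized form of their deviation argument. Öz et al. [ÖWC+26] bound the price of anarchy in a coverage game without quorum latency. Moallemi et al. [MPRS26] derive location incentives from auction rents.

#### 1.2.3 Techniques

We borrow three classical ideas. Edge exponents of Cauchy integral equations are found by testing powers [Mus53]. Testing a logarithmic interaction against $1/(s+t)$ produces the square of a Stieltjes transform, as in the loop equations of random matrix theory [Joh98]. Finally, Appendix D adapts the harmonic potential of Rosenthal [Ros73], which [ÖWC+26] also use.

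## 2 Model

We use the retail model of [BMX26] with faster connections and no preconfirmations. Users are uniform on $[0,1]$. Fix $\mu\in[0,1)$ and $\Delta>0$, and let $m=\lfloor 2n/3\rfloor+1$.

For a profile $v\in[0,1]^n$ and $y\in\mathbb R$, the *quorum radius* $D_v(y)$ is the $m$-th smallest of the numbers $|y-v_j|$. The latency of user $u$ through validator $i$ is
$$L_i(u)=|u-v_i|+\mu D_v(v_i),\qquad\text{and we write } L_*(u)=\min_jL_j(u).$$

### 2.1 Retail Users

A transaction sent at a uniform time $t\in[0,\Delta)$ is split equally among the validators minimizing $\lceil (L_i(u)+t)/\Delta\rceil$. The slack between the fastest delivery and the next deadline is uniform on $[0,\Delta)$. Hence, as in [BMX26, Appendix B], validator $i$'s market share is
$$M_i(v)=\frac1\Delta\int_0^1\int_{L_i(u)\le \ell\le L_*(u)+\Delta}\frac{d\ell\,du}{\#\{j:L_j(u)\le\ell\}}.\tag{1}$$

### 2.2 Equilibrium

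An *equilibrium* is a Nash equilibrium in independent mixed strategies. It may be pure or asymmetric. The payoffs (1) are continuous and the strategy sets are compact, so an equilibrium exists [Gli52]. Its *covering radius* is
$$R=\max_{u\in[0,1]}\mathbb E\Big[\min_i|u-v_i|\Big].$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,C>0$ may depend on $\mu$ and $\Delta$, but not on $n$ or the equilibrium. Except in Theorem 3.3, $n$ is sufficiently large in terms of $\mu$ and $\Delta$.

## 3 Results

Let $\kappa=(1-\mu)/(1+\mu)$. Let $\theta$ be the unique solution in $(1/2,1)$ of $-\pi\theta\cot\pi\theta=\kappa$, and put $\gamma=2\theta-1$. For $\mu=0,\ 0.5,\ 0.9$ we have $\theta\approx0.646,\ 0.560,\ 0.510$. We will use
$$\kappa=\pi\theta\tan\frac{\pi\gamma}2\ \ge\ \frac{\pi^2}4\gamma(1+\gamma),\qquad\text{which implies }\gamma<\frac13.\tag{2}$$

### 3.1 The Coverage Exponent

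**Theorem 3.1.** *Fix $\mu\in[0,1)$ and $\Delta>0$, and let users be uniform. For all sufficiently large $n$, every equilibrium satisfies $R\asymp n^{-\theta}$.*

The lower bound comes from a description of the edge of the market.

**Theorem 3.2.** *Under the same assumptions, every equilibrium has an endpoint of $[0,1]$ with the following property. For $Cn^{-\theta}\le y\le1$, the expected number of validators at distance less than $y$ from that endpoint is $\asymp ny^{1/\theta}$.*

In particular, the distribution of validators does not converge to that of users.

We first explain informally where $\theta$ comes from. Each transaction is shared by the validators in some interval. A validator who moves right gains intervals extending to her right and loses intervals extending to her left. Let $X(s)$ be the location of the validator of rank $s$. Near the left endpoint, her indifference condition is approximately
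$$\mathrm{p.v.}\!\int_0^\infty\frac{dX(r)}{r-s}=\kappa\,\frac{X(s)}s .$$
The right side accounts for intervals that overhang the endpoint. Substituting $X(s)=s^\theta$ gives the equation for $\theta$.

Appendix A controls the effect of a move on the other validators' quorum radii. Appendix B makes the calculation above rigorous. Appendix C shows that no larger gap forms in the interior, where the quorum radius can be irregular and random.

### 3.2 A Co-located Quorum

Complete co-location is not an equilibrium when $\mu<1-2/n$ [BMX26, Theorem D.1]. This cannot be strengthened to exclude a co-located quorum.

**Theorem 3.3.** *Let users be uniform, $\mu\in[7/8,1)$, $\Delta\ge2$, and $n\ge4$. There is a pure equilibrium with at least $m+1$ validators at $1/2$ and at most $\frac83(1-\mu)n$ validators elsewhere.*

Appendix D contains the proof.

## Appendix A. Sparse and Crowded Shares

### A.1 Structural Lemmas

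For nonincreasing $f\ge0$, let $M_i^f$ be (1) with the reciprocal $1/N$ of the count replaced by $f(N)$. Given a threshold $K$, write
$$\frac1N=f_K(N)+\frac1{\max\{N,K\}},\qquad f_K(N)=\Big(\frac1N-\frac1K\Big)_+ .$$
This splits $M_i$ into a *sparse share* and a *crowded share*.

The function $g=\mu D_v$ is $\mu$-Lipschitz. Put $p=1-g'$ and $q=1+g'$, which lie in $[1-\mu,1+\mu]$. Let $N[a,b]$ be the number of validators in $[a,b]$, and similarly for other intervals.

**Lemma A.1.** *For $\ell>g(u)$, the set $\{y\in\mathbb R:|u-y|+g(y)\le\ell\}$ is an interval $[a,b]$ containing $u$, and*
$$M_i^f=\frac1{2\Delta}\iint p(a)q(b)f(N[a,b])\,da\,db.$$
*The integral is over intervals containing $v_i$ whose pair $(u,\ell)$ satisfies $u\in[0,1]$ and $\ell\le L_*(u)+\Delta$. The last condition holds whenever $b-a\le\Delta$.*

*Proof.* The function $|u-y|+g(y)$ is strictly monotone on each side of $u$. The endpoints satisfy $a-g(a)=u-\ell$ and $b+g(b)=u+\ell$. This is a bi-Lipschitz change of variables onto $\{a<b\}$, with $du\,d\ell=\frac12p(a)q(b)\,da\,db$. Finally, $L_*(u)\ge g(u)$ and $\ell-g(u)\le2\min\{u-a,b-u\}\le b-a$. ∎

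**Lemma A.2.** *The contribution of user $u$ to $M_i^f$ is nondecreasing in each difference $L_j(u)-L_i(u)$. If $i$ moves a distance $d$, the contribution falls by at most $3d\,f(N_0(u))/\Delta$. Here $N_0(u)$ counts the validators weakly between $u$ and $v_i$ before the move.*

*Proof.* The contribution is
$$\frac1\Delta\int_0^{(\Delta+L_*-L_i)_+}f\big(\#\{j:L_j-L_i\le\ell\}\big)\,d\ell,\tag{3}$$
which gives monotonicity. The move changes each validator's quorum radius by at most $d$, and so each difference by at most $3d$. Shifting $\ell$ by $3d$ shows that at most the part of (3) with $\ell\le3d$ is lost. Every validator $j$ between $u$ and $v_i$ has $L_j\le L_i$, so the integrand is at most $f(N_0(u))$. ∎

### A.2 A First Coverage Bound

Fix an equilibrium. Let $\Lambda$ be the sum of the laws of the $v_i$, and let $F(y)=\Lambda([0,y))$. Give validator $i$ the *label* $s_i=F(v_i)+U_i\Lambda(\{v_i\})$, where the $U_i$ are independent and uniform on $[0,1]$.

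The labels are independent and almost surely distinct, and their laws sum to Lebesgue measure on $[0,n]$. Location is a nondecreasing function of the label. For each $y$, almost surely, $v_i<y$ if and only if $s_i<F(y)$.

If $N$ is a sum of independent indicators with mean $x$, then
$$\mathbb P(N\le x/2)\le e^{-x/8},\qquad \frac1{1+x}\le\mathbb E\frac1{1+N}\le\frac1x,\qquad \mathbb E\frac1{(1+N)^2}\lesssim\frac1{(1+x)^2}.\tag{4}$$
These follow from the Chernoff and Jensen inequalities and the identity $(1+N)^{-1}=\int_0^1r^N dr$.

For $z\in[0,1]$, define
$$A_z(t)=\int_0^1\frac{dy}{t+|F(y)-F(z)|},\qquad \delta(z)=\sup\{r\ge0:\Lambda((z-r,z+r))\le n/2\}.$$
Roughly, $A_z(t)$ is the spacing of validators $t$ ranks away from $z$.

**Lemma A.3.** *Let $J\subseteq[0,1]$ be a closed interval with $\Lambda(J)\ge n/2$. Every open interval $I\subseteq J$ satisfies $1+\Lambda(I)\gtrsim n|I|^2/|J|$.*

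*Proof.* The claim is trivial if $|J|<1/n$. Shrinking $I$ by a constant factor, we may assume $|I|\le\Delta$. Take $K=n/4$. For each validator in $J$, consider a unilateral move to the midpoint of $I$, and sum the expected gains.

The crowded shares lose $O(|J|)$ in total by Lemma A.2. If $J$ contains at least $K$ validators, every interval contributing to their original sparse shares has an endpoint in $J$. The other endpoint lies in a bounded range, so these shares total $O(|J|)$. The complementary event has probability at most $e^{-n/16}\lesssim|J|$.

After her move, each validator has expected sparse share at least $c|I|^2\big((1+\Lambda(I))^{-1}-4/n\big)_+$, by Lemma A.1 and (4). The summed gain is nonpositive. Hence $n|I|^2/(1+\Lambda(I))\lesssim|J|+|I|^2\lesssim|J|$. ∎

**Corollary A.4.** *If $1\le t\le n$ and $t\gtrsim n\delta(z)$, then $A_z(t)\lesssim t^{\theta-1}n^{-\theta}$.*

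*Proof.* We have $t+|F(y)-F(z)|\gtrsim t+n|y-z|$ for all $y$. This is immediate for $|y-z|\le\delta(z)$. Otherwise it follows from Lemma A.3, with $J$ the points of $[0,1]$ within $|y-z|$ of $z$. So $A_z(t)\lesssim n^{-1}\log(1+n/t)\lesssim n^{-1}(n/t)^{1-\theta}$. ∎

### A.3 Localization

Put $\rho=\min\{1,\Delta\}\,\delta(z)/4$. By Lemma A.3, there is a constant $c_1\in(0,1/4]$ such that, whenever $1\le K\le c_1n\delta(z)$, all validators with $|s_i-F(z)|\le4K$ lie within $\rho$ of $z$.

Call such a $K$ *admissible at $z$* if, in addition, either $z=0$ or $4K\le F(z)\le n-4K$. The *core* consists of the validators with $|s_i-F(z)|\le K$. Let $\mathcal G$ be the event that:

1. fewer than $m$ validators lie in $(z-\delta(z),z+\delta(z))$; and
2. on each side of $F(z)$, at least $K$ labels are at distance between $K$ and $4K$ from it. For $z=0$, only the right side is required.

For a core validator $i$, Chernoff bounds give $\mathbb P(\mathcal G^c\mid s_i)\lesssim e^{-cK}$.

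**Lemma A.5.** *Let $K$ be admissible at $z$. Let a core validator $i$ move a distance $d$ toward $z$, without passing it.*

*(a) On $\mathcal G$, her sparse share both before and after the move is $\frac1{2\Delta}\iint p(a)q(b)f_K(N[a,b])\,da\,db$ over intervals containing her location, with the same $p$ and $q$. If $z\neq0$, the range is $0\le a<b\le1$. If $z=0$, the range is $-\kappa b\le a<b\le1$, and $p(a)q(b)=1-\mu^2$ wherever the integrand is nonzero.*

*(b) $\mathbb E[\mathbf 1_{\mathcal G}\cdot(\text{her gain in sparse share})\mid s_i]\le Cd\,A_z(K)$.*

*Proof.* (a) Let $|y-z|\le\rho$. Condition 1 gives $D_v(y)\ge3\rho$, while the mover stays within $2\rho$ of $y$. So the move does not change $D_v(y)$.

Suppose $z\ne0$. By condition 2, an interval that contains the mover and fewer than $K$ validators lies in $[z-\rho,z+\rho]\cap[0,1]$. It therefore satisfies both conditions of Lemma A.1.

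Suppose $z=0$. Such an interval has $b\le\rho$. On $(-\infty,\rho]$ we have $D_v(y)=v_{(m)}-y$, where $v_{(m)}$ is the $m$-th smallest location. Thus $u=((1+\mu)a+(1-\mu)b)/2$, and $u\ge0$ means $a\ge-\kappa b$. In that case $b-a\le2\rho\le\Delta$.

(b) Let $x=|F(u)-F(z)|$. Given $s_i$, the variable $N_0(u)-1$ dominates a sum of independent indicators with mean at least $x-K-1$. By (4) and Cauchy–Schwarz,
$$\mathbb E\Big[\frac1{\max\{K,N_0(u)\}}+\frac{\mathbf 1_{\mathcal G^c}}{N_0(u)}\ \Big|\ s_i\Big]\lesssim\frac{1+Ke^{-cK}}{K+x}\lesssim\frac1{K+x}.$$
Apply Lemma A.2 to the crowded share on $\mathcal G$ and to the whole share on $\mathcal G^c$. The expected loss from these parts is $O(dA_z(K))$. The total expected gain is nonpositive, which proves (b). ∎

## Appendix B. The Edge of the Market

### B.1 Proof Overview

We sum the validators' first-order conditions with weights close to $s_i^{-\theta}$. The definition of $\theta$ makes all intermediate scales cancel. Moves to the left then bound $A_0$ from above, and moves to the right bound it from below.

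### B.2 Weighted First-Order Conditions

Let $N_i(y)$ be the number of labels between $s_i$ and $F(y)$, including $s_i$. For $\xi\ge v_i$, define
$$\Phi_i(\xi)=\int_{v_i}^{\xi}\frac{dy}{N_i(y)}-\int_0^{v_i}\frac{dy}{N_i(y)}-\frac{\kappa v_i}{N_i(0)}.$$
For $1\le t\le K\le n$, put
$$w_0(s)=\frac{s^{1-\theta}}{s+t},\qquad w(s)=w_0(s)\min\{1,(2-2s/K)_+\}.$$
Then $\mathbb E\sum_iw(s_i)=\int w\asymp K^{1-\theta}$.

**Lemma B.1.** *Suppose that $s_i<K$ implies $v_i\le\xi$. Then $\mathbb E\sum_iw(s_i)\Phi_i(\xi)=\int_0^\xi W(F(y))\,dy$ for a function $W$ satisfying*
$$-\frac{Ct^{1-\theta}}{x+t}\ \le\ W(x)\ \le\ -\frac{t^{1-\theta}}{x+t}+\frac{CK^{1-\theta}}{x+K}.$$
*The upper bound requires $t\ge t_0$, where $t_0$ is a constant.*

*Proof.* Let $H_k$ be the $k$-th harmonic number, and let $\#(s,x)$ count the labels between $s$ and $x$. With $x=F(y)$, the coefficient of $dy$ in $\sum_iw(s_i)\Phi_i(\xi)$ is
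$$\sum_{s_i<x}\frac{w(s_i)}{N_i(y)}-\sum_{s_i>x}w(s_i)\Big(\frac1{N_i(y)}+\frac\kappa{N_i(0)}\Big).$$
Since $w(0)=w(K)=0$, this equals
$$\int_0^\infty w'(s)H_{\#(s,x)}\,ds+\kappa\int_x^\infty w'(s)\big(H_{\#(0,s)}-H_{\#(0,x)}\big)\,ds.$$
Let $W(x)$ be its expectation.

*Removing the randomness.* Put $\omega(r)=\log(1+1/r)$. By (4) and Jensen's inequality, a count $N$ of mean $r$ satisfies $\log r\le\mathbb E\log(1+N)\le\log(1+r)$. Hence $\mathbb EH_N=\log r+\gamma_E+O(\omega(r))$, where $\gamma_E$ is Euler's constant. This constant cancels, and integration by parts turns the logarithms into
$$\mathcal Tw(x)=\mathrm{p.v.}\!\int_0^\infty\frac{w(s)}{x-s}\,ds-\kappa\int_x^\infty\frac{w(s)}s\,ds.$$
The error satisfies
$$|W(x)-\mathcal Tw(x)|\lesssim\int_0^\infty|w'(s)|\,\omega(|s-x|)\,ds+\int_x^\infty|w'|\,\omega+w(x)\omega(x)\lesssim\frac1{x+t}.\tag{5}$$
For the last step, use $|w'(s)|\lesssim s^{-\theta}/(s+t)$ and $\sup_x\int_0^\infty s^{-\theta}\omega(|s-x|)\,ds<\infty$. These bound both integrals except on the range $s<x/2$ with $x>t$. There, $\omega(|s-x|)\le2/x$ and $\int|w'|\lesssim1$. The third term is controlled because $x^{1-\theta}\omega(x)$ is bounded.

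*The cancellation.* We use the classical integrals
$$\mathrm{p.v.}\!\int_0^\infty\frac{s^{-\theta}ds}{x-s}=-\pi\cot(\pi\theta)\,x^{-\theta}=\frac\kappa\theta x^{-\theta},\qquad\int_0^\infty\frac{s^{-\theta}ds}{s+t}=\frac{\pi t^{-\theta}}{\sin\pi\theta}.$$
The identity $\frac{s}{(s+t)(x-s)}=\frac1{x+t}\big(\frac x{x-s}-\frac t{s+t}\big)$ then gives
$$\mathcal Tw_0(x)=-\frac1{x+t}\Big(\frac{\pi t^{1-\theta}}{\sin\pi\theta}+\kappa t\int_x^\infty\frac{s^{-\theta}(1-x/s)}{s+t}\,ds\Big).\tag{6}$$
The second term in parentheses lies between zero and the first.

*The cutoff.* We claim that
$$\mathcal Tw_0(x)\le\mathcal Tw(x)\le\mathcal Tw_0(x)+\frac{CK^{1-\theta}}{x+K}.\tag{7}$$
The function $w$ is the average of $w_0\mathbf 1_{[0,r]}$ over $r\in[K/2,K]$. For $x<r$, this truncation removes only negative terms from $\mathcal Tw_0(x)$. For $x>r$, the truncated function has a positive transform. This proves the left inequality.

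For $x\ge2K$, both transforms are $O(K^{1-\theta}/x)$. For $x<2K$, note that $w_0-w$ vanishes on $[0,K/2]$, is at most $s^{-\theta}$, and is $O(K^{-1-\theta})$-Lipschitz. Its transform is therefore $O(K^{-\theta})$. This proves (7).

The lemma follows from (5)–(7) once $t_0^{1-\theta}$ exceeds the constant in (5). ∎

**Lemma B.2.** *For $1\le t\le n$, we have $A_0(t)\lesssim t^{\theta-1}n^{-\theta}$.*

*Proof.* Let $K=c_1n\delta(0)$. Corollary A.4 covers $t\ge K$, and $A_0(t)\le t_0A_0(t_0)$ for $t\ge1$. So assume $t_0\le t\le K$.

Let a core validator at $x=v_i>0$ move left. By Lemma A.5(a), on $\mathcal G$ her sparse share changes at rate $\frac{1-\mu^2}{2\Delta}$ times
$$\int_{-\kappa x}^xf_K\big(1+N[a,x)\big)\,da-\int_x^1f_K\big(N[x,b]\big)\,db\ \ge\ -\Phi_i(1)-\frac{2x}K .$$
Here we used $1+N[a,x)\le N_i(a)$ and $N[x,b]\ge N_i(b)$, which remain valid when locations are tied.

We have $x\le2KA_0(K)$ and $\Phi_i(1)\ge-2x$. Lemma A.5(b), bounded convergence, and the bound on $\mathbb P(\mathcal G^c\mid s_i)$ now give
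$$\mathbb E[\Phi_i(1)\mid s_i]\ge-CA_0(K).$$
This also holds if $v_i=0$, since then $\Phi_i(1)\ge0$. Multiply by $w(s_i)$ and sum. Lemma B.1 and Corollary A.4 yield $t^{1-\theta}A_0(t)\lesssim K^{1-\theta}A_0(K)\lesssim n^{-\theta}$. ∎

**Lemma B.3.** *If $\Lambda([0,1/2))\le n/2$, then $A_0(t)\gtrsim t^{\theta-1}n^{-\theta}$ for $1\le t\le cn$.*

*Proof.* In this proof let $\rho=\min\{1,\Delta\}/8$. By Lemma A.3, $K'=\frac12\Lambda((\rho/4,\rho/2))\asymp n$. We split shares at the threshold $K'$.

Fix $\xi<\rho/8$, and let a validator at $x=v_i<\xi$ move to $x+d<\xi$. Except with conditional probability $O(e^{-cn})$, fewer than $m$ validators lie in $[0,1/2)$ and at least $K'$ lie in $(\rho/4,\rho/2)$. On this event, the proof of Lemma A.5(a) applies unchanged. Her sparse share therefore changes at rate $\frac{1-\mu^2}{2\Delta}$ times
$$\int_x^1f_{K'}\big(1+N(x,b]\big)\,db-\int_{-\kappa x}^xf_{K'}\big(N[a,x]\big)\,da\ \ge\ \Phi_i(\xi)-\frac\xi{K'}.$$

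Now consider her crowded share on the same event.

- For $u\ge\xi$, her latency falls by $(1+\mu)d$, and every other latency falls by at most $\mu d$. By Lemma A.2, these users contribute no loss.
- For $u\in[\rho/2,\rho]$, we initially have $d\le L_i-L_*\le2\rho<\Delta$, because some validator lies in $(\rho/4,\rho/2)$. The upper limit in (3) thus grows by at least $d$. Each such user contributes a gain of at least $d/(n\Delta)$.
- Users $u<\xi$ contribute a total loss of at most $3\xi d/(K'\Delta)$.

Off the event, her whole share falls by at most $3d/\Delta$. Also, $|\Phi_i(\xi)|\le2$ always. The equilibrium condition therefore gives
$$\mathbb E[\Phi_i(\xi)\mid s_i]\le-\frac cn+\frac{C\xi}n+Ce^{-cn},$$
with constants independent of $\xi$. Fix $\xi$ so small that the right side is at most $-c/(2n)$ for large $n$.

Apply the lower bound of Lemma B.1 with $K=F(\xi)$, which is $\asymp n$ by Lemma A.3. For $1\le t\le K$, it gives $t^{1-\theta}A_0(t)\gtrsim K^{1-\theta}/n\asymp n^{-\theta}$. ∎

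### B.3 Proof of Theorem 3.2 and the Lower Bound in Theorem 3.1

Reflecting if necessary, assume $\Lambda([0,1/2))\le n/2$.

With $t=\max\{1,F(y)\}$ we have $y\le2tA_0(t)\lesssim(t/n)^\theta$. Hence $F(y)\gtrsim ny^{1/\theta}$ for $y\ge Cn^{-\theta}$.

Conversely, let $t=F(y)/B$ for a large constant $B$. If $C$ is large in terms of $B$, then $1\le t\le cn$. Splitting the integral at $y$ gives
$$A_0(t)\le y/t+2A_0(Bt).$$
By Lemmas B.2 and B.3, the last term is at most $A_0(t)/2$ when $B$ is large. Thus $y\gtrsim(t/n)^\theta$, which proves Theorem 3.2.

In particular, $[0,Cn^{-\theta})$ has bounded $\Lambda$-mass. It therefore contains an interval of length $\asymp n^{-\theta}$ and mass at most $1/2$. That interval is empty with probability at least $1/2$, so its midpoint shows that $R\gtrsim n^{-\theta}$. ∎

## Appendix C. The Interior

### C.1 Proof Overview

Let $I=(z-h,z+h)\subseteq[0,1]$ satisfy $\Lambda(I)\le1$. Our goal is $h\lesssim n^{-\theta}$. Validators on both sides of $z$ could move to $z$, and this gives two integral inequalities. One limits $h$ when $\mu\le4/5$, and the other does so when $\mu>4/5$.

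**Lemma C.1.** *If $K$ is admissible at $z$, then $h\lesssim K^{1-\theta}A_z(K)$.*

Write $A=A_z(K)$. We will choose a small constant $\varepsilon$, and then a large constant $\tau\ge1$. Put $T=\varepsilon K$. Since $A\ge h/(K+1)$, the lemma is trivial for bounded $K$. We may therefore assume that $T$ exceeds any fixed constant, including $2\tau+2$.

### C.2 Moving Into the Gap

Let $\langle\cdot\rangle_-$ and $\langle\cdot\rangle_+$ denote integration over $[0,z]$ and $[z,1]$. Define
$$\lambda(y)=\tau+|F(y)-F(z)|,\qquad e_t(y)=\frac1{\lambda(y)+t}.$$
Let $P=p/(1-\mu)$ to the left of $z$ and $P=q/(1-\mu)$ to the right, so that $1\le P\le1/\kappa$. Put
$$r(y)=2\,\mathbb EP(y)-1,\qquad k(a,b)=\mathbb E[P(a)P(b)].$$
Since $(P(a)-1)(P(b)-1)\ge0$,
$$k(a,b)\ge\tfrac12\big(r(a)+r(b)\big).\tag{8}$$

**Lemma C.2.** *If $\tau$ is large enough in terms of $\varepsilon$, there are $\kappa_\varepsilon=(1-O(\varepsilon))\kappa$ and $\mathcal E=C_\varepsilon A$ with the following property. For $\sigma\in\{-,+\}$ and $0<t\le T$,*
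$$\kappa_\varepsilon\iint\frac{k(a,b)\,e_t(a)}{\lambda(a)+\lambda(b)}\,da\,db\le\langle e_t\rangle_\sigma\Big(\tfrac12\langle re_t\rangle_\sigma+\mathcal E\Big),\tag{9}$$
$$\kappa_\varepsilon\iint\frac{k(a,b)\,e_t(a)^2}{\lambda(a)+\lambda(b)}\,da\,db\le\langle e_t^2\rangle_\sigma\Big(\langle re_t\rangle_\sigma+\mathcal E\Big).\tag{10}$$
*Here $a$ ranges over side $\sigma$ and $b$ over the other side.*

*Proof.* Let $j\in\{1,2\}$ and $\psi(s)=j(s+t)^{-j-1}$. Give each core validator whose label is on side $\sigma$ of $F(z)$ the weight $\psi(\tau+|s_i-F(z)|)$, and consider her move to $z$.

The expected total weight lying farther from $z$ than $y$ is at most $e_t(y)^j$. By Lemma A.5(b), the expected weighted gain in sparse share on $\mathcal G$ is therefore at most $CA\langle e_t^j\rangle_\sigma$. Intervals containing both $v_i$ and $z$ contribute no change, so it remains to estimate those lost and those gained.

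*Lost intervals.* These have both endpoints on side $\sigma$. Call the outer endpoint $a$ and the inner endpoint $b$. The factor $pq$ is at most $(1-\mu^2)P(a)$. It multiplies at most the average of $\psi(\tau+|s_i-F(z)|)$ over the validators in the interval, taken to be zero if there are none.

We compare this random average with the mean $\bar\psi$ of $\psi$ on $[\lambda(b),\lambda(a)]$. If $\lambda(a)-\lambda(b)\le\sqrt\tau$, their ratio is at most $1+O(\tau^{-1/2})$.

Otherwise, both the count and the weighted count are sums of independent nonnegative terms. Each term is at most $4/\sqrt\tau$ times the mean of its sum, so both relative variances are $O(\tau^{-1/2})$. The first bound in (4) controls the event that the count is small. Hence the ratio tends to $1$ in $L^1$ as $\tau\to\infty$, uniformly in $a$, $b$, and $t$.

Since $P$ is bounded, the expected loss is at most
$$(1+\varepsilon)\frac{1-\mu^2}{2\Delta}\iint\frac{1+r(a)}2\,\bar\psi\,da\,db.$$
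For $j=1$ we have $\bar\psi=e_t(a)e_t(b)$. As $r(b)\ge1$, the integral is at most $\frac12\langle e_t\rangle_\sigma\langle re_t\rangle_\sigma$.

For $j=2$ we have $\bar\psi=e_t(a)e_t(b)^2+e_t(a)^2e_t(b)$. As $e_t(a)\le e_t(b)$ and $r\ge1$,
$$\frac{1+r(a)}2\,\bar\psi\le r(a)e_t(a)e_t(b)^2+r(b)e_t(b)e_t(a)^2.$$
So the integral is at most $\langle e_t^2\rangle_\sigma\langle re_t\rangle_\sigma$.

*Gained intervals.* These have an endpoint $a$ on side $\sigma$ and an endpoint $b$ on the other side. Such an interval contributes
$$\mathbf 1_{\mathcal G}\,\frac{(1-\mu)^2}{2\Delta}P(a)P(b)\,f_K(N+1)\,S,$$
where $N$ is its original count and $S$ is the total weight beyond $a$.

Suppose $\lambda(a),\lambda(b)\le T$. Then $\mathbb ES\ge(1-2\varepsilon)e_t(a)^j$ and $\mathbb E(N+2\tau)=\lambda(a)+\lambda(b)\le2\varepsilon K$. Both variables have relative variance $O(1/\tau)$. So with probability at least $1-\varepsilon$, the event $\mathcal G$ holds and
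$$f_K(N+1)\,S\ge(1-O(\varepsilon))\frac{e_t(a)^j}{\lambda(a)+\lambda(b)}.$$
Since $P(a)P(b)$ is bounded above and below, we may take expectations at the cost of another factor $1-O(\varepsilon)$.

The remaining pairs have $\lambda(a)+\lambda(b)\ge(T+\lambda(b))/2$. They contribute at most $C_\varepsilon A\langle e_t^j\rangle_\sigma$ to the left side of (9) or (10). Dividing by $(1-\mu^2)/(2\Delta)$ proves the lemma. ∎

### C.3 Proof of Lemma C.1 When $\mu\le4/5$

Here $s=\sqrt\kappa\in[1/3,1]$. Put
$$\zeta=\tfrac12\big(s^{-1/2}+s^{1/2}r\big)\ge1,\qquad\chi=\frac{4s}{(1+s)^2},\qquad B_\sigma(t)=\langle\zeta e_t\rangle_\sigma.$$

We first show that $k(a,b)\ge\chi\zeta(a)\zeta(b)$. Let $x=(r(a)+r(b))/2\in[1,2/\kappa-1]$. From (8), the inequality $(1/\kappa-P(a))(1/\kappa-P(b))\ge0$, and AM–GM, we get
$$k(a,b)\ge\max\Big\{x,\ \frac{x+1}\kappa-\frac1{\kappa^2}\Big\},\qquad\chi\zeta(a)\zeta(b)\le\Big(\frac{1+sx}{1+s}\Big)^2.$$
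The maximum is linear between the points $x=1,\ 1/\kappa,\ 2/\kappa-1$, where its values are $1,\ 1/\kappa,\ 1/\kappa^2$. The square is convex, and its values there are $1,\ 1/\kappa,\ (2-s)^2/s^2$. Since $s(2-s)\le1$, the claim follows.

AM–GM also gives $\langle e_t\rangle_\sigma\langle re_t\rangle_\sigma\le B_\sigma(t)^2$. Thus (9) implies
$$2\kappa_\varepsilon\chi\,\big\langle\zeta e_t\,B_{-\sigma}(\lambda)\big\rangle_\sigma\le B_\sigma(t)^2+2\mathcal EB_\sigma(t).\tag{11}$$

Next we check that
$$2\kappa\chi\,\frac{\sin\pi\theta}\pi\int_0^1\frac{x^{\theta-1}(x^{\theta-1}-1)}{1-x}\,dx>1.\tag{12}$$
The integral is at least $1/\gamma-1/\theta=(1-\gamma)/(2\gamma\theta)$. Since $\gamma<1/3$, we have $2\kappa\sin(\pi\theta)/\pi=2\theta\sin(\pi\gamma/2)>3\theta\gamma$. By (2), $\kappa\ge\pi^2\gamma^2$, so $\gamma\le s/3$. The left side of (12) therefore exceeds
$$\frac{6s-2s^2}{(1+s)^2}=1+\frac{(3s-1)(1-s)}{(1+s)^2}\ge1.$$
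Choose $t_1>1$ and $\varepsilon$ so that (12) remains true with $\kappa_\varepsilon$ in place of $\kappa$ and with lower limit $1/t_1$. Write $1+c$ for the resulting left side.

Let $\beta=\frac12\min_\sigma B_\sigma(t_1)$. Since $\lambda\le\tau+1$ on $I$, we have $\beta\gtrsim h$. Both functions $B_\sigma(t)$ exceed $\beta t^{\theta-1}$ on $[1,t_1]$. If this persists up to $T$, then $\beta\le T^{1-\theta}B_\sigma(T)\lesssim K^{1-\theta}A$, and we are done.

Otherwise, let $t\in(t_1,T]$ be the first point at which $B_\sigma(t)=\beta t^{\theta-1}$ for some $\sigma$. For every $y\ge1$,
$$B_{-\sigma}(y)\ge\beta\,\frac{\sin\pi\theta}\pi\int_1^t\frac{x^{\theta-1}}{x+y}\,dx.$$
Indeed, for $y\le t$ the right side is at most $\beta y^{\theta-1}$. For $y>t$ it is at most $\beta t^\theta/y$, and $yB_{-\sigma}(y)$ is nondecreasing.

Substitute this bound into (11). For $1\le x<t$, use
$$\langle\zeta e_te_x\rangle_\sigma=\frac{B_\sigma(x)-B_\sigma(t)}{t-x}\ge\beta\,\frac{x^{\theta-1}-t^{\theta-1}}{t-x}.$$
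We obtain $(1+c)B_\sigma(t)^2\le B_\sigma(t)^2+2\mathcal EB_\sigma(t)$. Hence $\beta t^{\theta-1}\lesssim A$, and again $h\lesssim K^{1-\theta}A$. ∎

### C.4 Proof of Lemma C.1 When $\mu>4/5$

Here $\kappa<1/9$, so (2) gives $\gamma\le4\kappa/\pi^2<\kappa/(2+3\kappa)$. Put $\eta=2\gamma/(1-\gamma)\in(0,1)$. The preceding inequality says that $\kappa/\eta>1/(1-\eta)$. Choose $\varepsilon$ so that
$$\frac{\kappa_\varepsilon}\eta>\frac1{1-\eta}.\tag{13}$$

Let $d\Xi=r(a)\,da\,db$ on ordered pairs lying on opposite sides of $z$, in either order. Write $\bar\lambda=\lambda(a)+\lambda(b)$, and define
$$X_\sigma(t)=t^2\langle e_t^2\rangle_\sigma,\qquad G_\sigma(t)=\langle re_t\rangle_\sigma+\mathcal E,\qquad Z(t)=\frac12\int\Big(\frac t{t+\bar\lambda}\Big)^2\frac{d\Xi}{\bar\lambda}.$$
By (8) and (10), $\kappa_\varepsilon Z\le X_\sigma G_\sigma$ on $(0,T]$ for both $\sigma$.

Let $\Psi=(G_-^2+G_+^2)^{\eta/2}$. Each $G_\sigma$ is decreasing and each $tG_\sigma$ is increasing, so $0\le-t\Psi'\le\eta\Psi$. Using $2G_-G_+\le G_-^2+G_+^2$, we obtain on $(0,T]$
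$$\int t^2e_t(a)^2e_t(b)^2\,d\Xi=-X_+G_-'-X_-G_+'\ge\kappa_\varepsilon Z\Big(-\frac{G_-'}{G_+}-\frac{G_+'}{G_-}\Big)\ge-\frac{2\kappa_\varepsilon}\eta\,Z\,\frac{\Psi'}\Psi.\tag{14}$$
We multiply (14) by $\Psi$ and integrate over $(0,T]$. To compare the two sides, put
$$J(x)=\int_0^\infty\Psi(t)\frac{2xt}{(t+x)^3}\,dt,\qquad Q=\int_{\bar\lambda\le T}\frac{J(\bar\lambda)}{\bar\lambda}\,d\Xi<\infty.$$
Note that $\Psi(T)\lesssim A^\eta$.

*The right side.* Integration by parts gives $\int_0^T(\frac t{t+x})^2(-\Psi')\,dt\ge J(x)-\Psi(T)$. Moreover,
$$\int_{\bar\lambda\le T}\frac{d\Xi}{\bar\lambda}\le8Z(T)\lesssim X_+(T)G_+(T)\lesssim KA^2.$$
So the right side is at least $(\kappa_\varepsilon/\eta)Q-CKA^{2+\eta}$.

*The left side.* We have $te_t(a)e_t(b)\le1/(t+\bar\lambda)$. Another integration by parts gives
$$\int_0^\infty\frac{x\Psi\,dt}{(t+x)^2}-J(x)=\int_0^\infty\frac{x(-t\Psi')\,dt}{(t+x)^2}\le\eta\int_0^\infty\frac{x\Psi\,dt}{(t+x)^2}.$$
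Pairs with $\bar\lambda\le T$ therefore contribute at most $Q/(1-\eta)$.

If $\bar\lambda>T\ge t$, then one of $\lambda(a),\lambda(b)$ exceeds $T/2$, and so $t^2e_t(a)^2e_t(b)^2\le9e_T(a)e_T(b)$. Since $\int_0^T\Psi\le T\Psi(T)/(1-\eta)$, these pairs contribute $O(KA^{2+\eta})$.

By (13), we conclude that $Q\lesssim KA^{2+\eta}$. On the other hand, pairs inside $I$ have $\Xi$-measure at least $h^2$. They satisfy $\bar\lambda\le2\tau+2$ and $J(\bar\lambda)\ge\Psi(\bar\lambda)/4\gtrsim h^\eta$. Hence $h^{2+\eta}\lesssim KA^{2+\eta}$. Since $1/(2+\eta)=1-\theta$, the lemma follows. ∎

### C.5 Proof of the Upper Bound in Theorem 3.1

Let
$$K^*=\min\Big\{c_1n\delta(z),\ \frac{F(z)}4,\ \frac{n-F(z)}4\Big\},\qquad K=\max\{1,K^*\}.$$
Then $h\lesssim K^{1-\theta}A_z(K)$. This is Lemma C.1 if $K^*\ge1$, and it is trivial otherwise.

We claim that $A_z(K)\lesssim K^{\theta-1}n^{-\theta}$. If the first term attains the minimum, this is Corollary A.4. If the second does, then $A_z(K)\le5A_0(K)$, and Lemma B.2 applies. The third case follows by applying Lemma B.2 to the reflected equilibrium. Thus $h\lesssim n^{-\theta}$.

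Every open subinterval of $[0,1]$ of length $Cn^{-\theta}$ therefore has $\Lambda$-mass greater than $1$. By independence, a set of mass $x$ is empty with probability at most $e^{-x}$. So for every $u$ and every $y\le1$,
$$\mathbb P\Big(\min_i|u-v_i|>y\Big)\lesssim e^{-cyn^\theta}.$$
Integrating over $y$ gives $R\lesssim n^{-\theta}$. ∎

## Appendix D. A Co-located Quorum

### D.1 Proof Overview

We replace the quorum radius by $|y-1/2|$, which gives a potential game. We show that every pure equilibrium of that game has at least $m+1$ validators at $1/2$. The replacement is then exact, even after a unilateral deviation.

### D.2 Proof of Theorem 3.3

In the modified game, all latencies are at most $3/2$. Let $N(u,\ell)=\#\{j:L_j(u)\le\ell\}$. Since $\Delta\ge2$,
$$\Delta M_i=\int_0^1\Big(\int_{L_i(u)}^2\frac{d\ell}{N(u,\ell)}+\frac{L_*(u)+\Delta-2}n\Big)du.$$
This differs from the continuous function
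$$\int_0^1\Big(\int_0^2H_{N(u,\ell)}\,d\ell+\frac{L_*(u)}n\Big)du$$
by a term independent of $v_i$. Any maximizer of this function is therefore a pure equilibrium of the modified game.

Suppose that $k\ge1$ validators lie strictly left of $1/2$, at $v_1\le\dots\le v_k$. They cut $[0,1/2]$ into gaps of lengths $h_0,\dots,h_k$. Let validator $i\le k$ move right, and consider the rate of change of $\Delta M_i$.

- A user $u>v_i$ contributes $(1+\mu)\big(\frac1{1+N}-\frac{\mathbf 1\{N=0\}}n\big)$, where $N$ validators are strictly faster for her. Users in $[1/2,1]$ thus contribute at least $(1+\mu)/(2n)$ in total.
- For $b\in(v_i,1/2)$ in gap $j$, the user $u=((1+\mu)v_i+(1-\mu)b)/2$ has $N\le j-i$. She contributes at least $(1+\mu)\big(\frac1{j-i+1}-\frac{\mathbf 1\{j=i\}}n\big)$.
- A user $u<v_i$ equals $((1+\mu)a+(1-\mu)v_i)/2$ for some $a\in[-\kappa v_i,v_i)$. She contributes a loss of at most $(1-\mu)/N[a,v_i]$.

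The total rate is nonpositive. Dividing by $(1-\mu^2)/2$ gives
$$\frac1{(1-\mu)n}\le\sum_{j<i}\frac{h_j}{i-j}+\frac{\kappa v_i}i-\sum_{j\ge i}\frac{h_j}{j-i+1}+\frac{h_i}n.$$

Multiply by $i$ and sum over $i\le k$, using $v_i=\sum_{j<i}h_j$. The coefficient of $h_j$ on the right is
$$k+j(H_{k-j}-H_j)+\kappa(k-j)+\Big(\frac jn-H_j\Big).$$
The last term is nonpositive, and $\kappa\le1/15$. For $1\le j\le k/2$, the inequality $\log x\le\frac4{15}x+\frac13$ gives
$$j(H_{k-j}-H_j)\le j\log\frac{k-j}j\le\frac4{15}(k-j)+\frac j3.$$
For all other $j$, the left side is nonpositive. Every coefficient is therefore at most $4k/3$. Since $\sum_jh_j=1/2$,
$$\frac{k(k+1)}{2(1-\mu)n}\le\frac{2k}3,\qquad\text{so}\qquad k+1\le\frac43(1-\mu)n\le\frac n6.$$

The same bound holds to the right of $1/2$. If either side is occupied, then $n\ge12$ and at least $2n/3+2\ge m+1$ validators are at $1/2$. If neither is, all $n\ge m+1$ validators are there.

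After any unilateral deviation, at least $m$ validators remain at $1/2$ and fewer than $m$ are elsewhere. The true quorum radius is then $|y-1/2|$ for every $y$. The profile is therefore a pure equilibrium of the original game. ∎
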